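# One-Pass Memorization in Deep Normalized Autoencoders Initialized Near Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep overparameterized autoencoders have been observed to send nearly arbitrary inputs to a training example in a single forward pass. We prove that gradient descent produces this behavior in fully connected leaky ReLU networks with layer normalization after each activation. All layers are trained with a constant step size from a Gaussian initialization in which the output weights are small and the hidden weights are much smaller still. For nearly orthogonal unit training examples, logarithmic depth and polynomial width suffice. Training reaches zero loss, and every input whose largest overlap with the training set is not tiny and wins by a margin is mapped to the winning example, up to an error exponentially small in the depth. If a logarithmic number of first layers start at the standard scale instead, the same holds for any separated examples on the sphere, with the nearest example as the winner. The proof identifies the mechanism: the first gradient step overwrites the small weights, after which successive layers run a nonlinear power method that selects one training example.

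## 1 Introduction

Interpolating the training data says little about what a network does on new inputs. That is decided by the inductive bias of training, which autoencoders make visible. They are trained to satisfy $f(x_i)=x_i$, and the identity map is one solution. Radhakrishnan, Yang, Belkin and Uhler [1] found that training selects a different one, for which the training examples are attractors.

Sufficiently deep networks did more: a single forward pass turned noise or an unseen image into a training image. We call this **one-pass memorization**. The authors of [1] tied it to initialization near zero. They suggested that the layers act like the iterations of a nonlinear eigenvector method such as FastICA, and that memorization might shed light on generalization.

Being an attractor is a local property. One-pass memorization is global, since the network must be close to a piecewise constant map whose values are the training examples. We prove it for leaky ReLU networks with layer normalization, of logarithmic depth and polynomial width. All layers are trained together by full-batch gradient descent, and the hidden weights start much closer to zero than the output weights. Our results are the following.

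1. For nearly orthogonal unit examples, every input that overlaps one example more than the others, by a margin and not negligibly, is mapped to that example in one pass (Theorem 1). The same holds with arbitrary unit labels in place of the examples.
2. Near orthogonality can be replaced by mere separation if logarithmically many first layers start at the standard scale. Away from the boundaries of the Voronoi cells, the network then outputs the nearest training example (Theorem 2).
3. Depth counts the iterations of an explicit nonlinear power method (Theorem 3). No predictor built from a dot-product kernel can reproduce the behavior in Theorem 1 when there are fewer examples than dimensions (Theorem 4).

Section 4 shows that this memorization is present from the first step of training and is compatible with generalization.

Among earlier results, [2] proves that a single training example can become an attractor under a structured initialization, and [3] studies the constant maps learned from one example. Jiang and Pehlevan [4] obtain local attractors for several examples in sigmoid networks in the neural tangent kernel (NTK) limit. The closest global result is in [5]. For activations with $\mathbb E\phi=\mathbb E\phi'=0$, the *sign* of the infinitely wide and deep NTK predictor is the nearest neighbor classifier, although the output itself tends to zero off the training set. Power iterations that select a stored pattern are familiar from dense associative memories [6] and decomposable functions [7], where the update is prescribed. Here it emerges from training.

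Several ingredients have precedents. Large first steps were analyzed for two layers in [8]. For deep networks, Hajjar, Chizat and Giraud [9] showed that a large first step can erase the initial weights. The self-tuning of step sizes under normalization is studied in [10]. The decorrelation of features with depth in our architecture is analyzed in [11], using the dual activations of [12], and the decorrelation of gradients was identified in [13]. We treat backpropagation by Gaussian conditioning, as in [14]. To our knowledge, the coupling between layers described in Section 3, and the memorization it causes, are new.

## 2 Memorization in a Single Forward Pass

### 2.1 Preliminaries: Normalized Networks

Fix a slope $a\in(0,1)$ and let $\phi(z)=\max(z,az)$ act entrywise. For $u\in\mathbb R^m$ put

$$
\psi(u)=\frac{\Pi\phi(u)}{\|\Pi\phi(u)\|},\qquad \Pi=I-\tfrac1m\mathbf 1\mathbf 1^T,
$$

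with $\psi(u)=0$ if the denominator vanishes. This is a leaky ReLU followed by layer normalization without gain or offset. The usual convention $\sqrt m\,\psi$ only rescales the weights and the step size. The network has $L$ hidden layers of width $m$:

$$
h_0(x)=x,\qquad h_l(x)=\psi\big(W_lh_{l-1}(x)\big),\qquad f(x)=Ah_L(x).
$$

The training set consists of $n\ge2$ unit vectors $x_i\in\mathbb R^d$ with unit labels $y_i\in\mathbb R^p$. An autoencoder has $y_i=x_i$. All initial weights are independent, with entries $N(0,\sigma^2)$ in each $W_l$ and $N(0,\alpha^2)$ in $A$. We run gradient descent with constant step size $\eta>0$ on all weights, using the loss

$$
\mathcal L=\tfrac12\sum_i\|f(x_i)-y_i\|^2
$$

and any convention $\phi'(0)\in[a,1]$. The network after $t$ steps is $f_t$, and $f^k$ denotes the $k$-th iterate of $f$.

### 2.2 Nearly Orthogonal Training Examples

**Definition (coherence and cells).** The *coherence* of the examples is $\mu=\max_i\sum_{j\ne i}|\langle x_i,x_j\rangle|$. Given a margin $\gamma\in(0,\frac12]$ and a size parameter $M$, the *cell* of $x_i$ is

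$$
\Omega_i=\Big\{x\neq0:\ |\langle x,x_i\rangle|\ge \|x\|/M,\quad |\langle x,x_j\rangle|\le(1-\gamma)|\langle x,x_i\rangle|\ \text{ for all } j\ne i\Big\}.
$$

**Theorem 1.** *There are $c_0,C>0$, depending only on $a$, with the following property. Suppose that $\mu\le c_0\gamma$, that $M\ge\max\{C,n,p,1/\gamma\}$, and that*

$$
C\log M\le L\le M,\qquad m\ge\max\{d,M^C\},\qquad \eta\le\frac1n,\qquad 0<\alpha\le\frac1m,\qquad 0<\sigma\le\frac{\eta\alpha}{m}.
$$

*Then with probability at least $1-e^{-M}$:*

*(a) The weights converge and the loss tends to zero geometrically.*

*(b) For all $1\le t\le\infty$, all $i$ and all $x\in\Omega_i$, we have $\|f_t(x)-f_t(x_i)\|\le M^{-L}$. In particular,*

$$
\|f_\infty(x)-y_i\|\le M^{-L}\qquad\text{for all }x\in\Omega_i .
$$

*(c) For an autoencoder, every $x_i$ is an attractor, and $\|f_\infty^k(x)-x_i\|\le M^{-kL}$ for all $x\in\Omega_i$ and $k\ge1$.*

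The proof is given in Supplementary Material A–D. The labels may be repeated or strongly correlated. For orthonormal examples we may take $\gamma=1/M$. A standard Gaussian input then lies in some cell with probability $1-O((n^2+\sqrt d)/M)$, by a union bound over pairs of overlaps. Thus for large $M$ the autoencoder turns pure noise into a training example.

### 2.3 Arbitrary Training Examples

To treat correlated examples, we feed the network $(x,1)$ in place of $x$ and insert $L_0$ further hidden layers in front. These have the same form and width and are trained with the same step size. Their initial entries are $N(0,1)$, which is the standard scale giving preactivations of unit variance. The Voronoi cell of $x_i$ with margin $\gamma$ is

$$
\mathcal V_i=\{x\in S^{d-1}:\ \|x-x_j\|^2\ge\|x-x_i\|^2+4\gamma\ \text{ for all }j\ne i\}.
$$

**Theorem 2.** *There are $C_0,C>0$, depending only on $a$, with the following property. Suppose that $\gamma\in(0,\frac12]$ and $\|x_i-x_j\|^2\ge4\gamma$ for $i\ne j$. Let $L_0=\lceil C_0\log(n/\gamma)\rceil$ and $M\ge\max\{(n/\gamma)^C,d,p\}$, and suppose that*

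$$
C\log M\le L\le M,\qquad m\ge M^C,\qquad \eta\le\frac1n,\qquad 0<\alpha\le\frac{C^{-L}}m,\qquad 0<\sigma\le\frac{\eta\alpha}{m}.
$$

*Then with probability at least $1-2e^{-M}$, statements (a)–(c) of Theorem 1 hold with $\mathcal V_i$ in place of $\Omega_i$.*

The proof is given in Supplementary Material E. Any set of distinct unit examples satisfies the hypothesis for small $\gamma$. With $L=\lceil C\log M\rceil$, the total depth is $O(\log M)$, and $m,1/\eta,1/\alpha,1/\sigma$ can all be polynomial in $M$.

## 3 Depth as the Number of Iterations

We first describe the mechanism informally. The network is unchanged when $W_l$ is multiplied by a positive number, so the first gradient is proportional to $1/\sigma$. One step therefore replaces $W_l$, up to a scalar and a small error, by

$$
\sum_j\delta_l^j\,(h_{l-1}^j)^T .
$$

Here $h_{l-1}^j$ is the initial representation of $x_j$, and $\delta_l^j$ is its backpropagated error. The new weights are so large that later steps hardly change their direction. Layer $l$ thus measures the overlaps $c_l(x)=(\langle h_{l-1}^j,h_{l-1}(x)\rangle)_{j\le n}$ and forms the preactivation $\sum_jc_{l,j}\delta_l^j$.

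There is an apparent obstacle. All layers are updated at once, so layer $l+1$ looks for the *old* vectors $h_l^j$, while layer $l$ now builds its output from the vectors $\delta_l^j$. These two families are almost orthogonal.

The link between them is the derivative of the activation. At a neuron with initial preactivations $z_1,\dots,z_n$, the entry of $\delta_l^j$ is essentially $\phi'(z_j)g_j$, where $g_j$ is fresh Gaussian noise. When the $g_j$ are independent, the new preactivation has conditional standard deviation

$$
s(c,z)=\Big(\sum_kc_k^2\phi'(z_k)^2\Big)^{1/2}.
$$

This is larger at neurons that were active on examples with large overlap. The activation converts variance into mean, which the next layer detects. The new overlaps are therefore proportional to

$$
F_\Sigma(c)_j=\operatorname{Cov}\big(\phi(z_j),\,s(c,z)\big),\qquad z\sim N(0,\Sigma).
$$

The next theorem makes this precise. Write $F=F_I$ and $\theta=a/(1+a)$, and let $\Sigma_l$ be the Gram matrix of the vectors $h_{l-1}^j$.

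**Theorem 3.** *(a) If $c_i\ne0$ and $\tau=|c_j|/|c_i|\le1$, then*

$$
\tau^2\le\frac{F(c)_j}{F(c)_i}\le\min\Big\{\frac{\tau^2}a,\ \tau-\theta\tau(1-\tau)\Big\}.
$$

*Hence, if $|c_i|$ is the unique largest entry of $c$ in absolute value, the iterates of $F$ converge in direction to the basis vector $e_i$, doubly exponentially fast.*

*(b) On the event of Theorem 1, for all $t\ge1$, all unit $x\in\bigcup_i\Omega_i$ and all $l\le L/3$,*

$$
\big\|c_{l+1}(x)-\vartheta\,F_{\Sigma_l}\big(c_l(x)/\|c_l(x)\|\big)\big\|\le M^{-10},
$$

*for a scalar $\vartheta$ lying between two positive constants. Moreover $\|\Sigma_l-I\|\le q^{l-1}\mu+M^{-10}$ for a constant $q<1$. The constants depend only on $a$.*

Part (a) is proved in Supplementary Material A and part (b) in Supplementary Material D. Each of these layers roughly squares the ratios between overlaps, as the tensor power method does. The remaining layers contract onto the selected example.

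This behavior lies outside the kernel regime. On the sphere, kernel regression with a dot-product kernel, such as the NTK of a fully connected network, returns a function of the form

$$
f(x)=\sum_j f^{(j)}(\langle x,x_j\rangle).\tag{1}
$$

**Theorem 4.** *Suppose that $n<d$, $\mu\le\frac12$ and $M\ge8$. For every $f$ of the form (1), with arbitrary functions $f^{(j)}:\mathbb R\to\mathbb R^p$, there are $i\in\{1,2\}$ and a unit vector $x\in\Omega_i$ such that $\|f(x)-y_i\|\ge\|y_1-y_2\|/4$.*

*Proof.* Let $b_1\in\{\frac18,\frac12\}$ and $b_2\in\{\frac1{16},\frac14\}$. The Gram matrix of the examples is at least $I/2$, so some vector in their span has overlaps $(b_1,b_2,0,\dots,0)$ and squared norm at most $2(b_1^2+b_2^2)<1$. Add a component orthogonal to the span to make it a unit vector.

Of the four resulting points, the one with $(b_1,b_2)=(\frac18,\frac14)$ lies in $\Omega_2$ and the others lie in $\Omega_1$. By (1), the alternating sum of $f$ over these points is zero. Hence $y_1-y_2$ is a signed sum of the four errors. ∎

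## 4 Robustness of One-Pass Memorization

**Early stopping.** Statement (b) of Theorems 1 and 2 holds at every time $t\ge1$. Up to an error $M^{-L}$, the network takes at most $n$ values on the cells throughout training, and further training moves these values to the labels. The superattracting intermediate images reported in [1] show the same qualitative behavior.

**Memorization and generalization.** A network whose outputs are training examples can still be accurate on new data.

**Corollary.** *Fix $d\ge2$ and draw $n$ independent examples from a distribution with a bounded density on $S^{d-1}$. Train the network of Theorem 2 with $\gamma=n^{-6}$, $M=n^{7C}$, $L=\lceil C\log M\rceil$ and $m=\lceil M^C\rceil$. Let $x$ be a fresh sample and let $n\to\infty$.*

*(a) For an autoencoder, $\|f_\infty(x)-x\|\to0$ in probability, while $f_\infty(x)$ is within $M^{-L}$ of a training example with probability tending to one.*

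*(b) For i.i.d. labeled examples with one-hot labels from a fixed number of classes, the error probability of $\arg\max f_\infty(x)$ tends to $\mathbb E[1-\sum_k\mathbb P(k\mid x)^2]$. This is at most twice the Bayes error.*

*Proof.* Every band $\{x':|\langle x,x'\rangle-b|\le2\gamma\}$ has probability $O(\sqrt\gamma)$. So with probability $1-O(n^2\sqrt\gamma)\to1$, the examples are separated and $x$ lies in some $\mathcal V_i$. By Theorem 2, $f_\infty(x)$ is then within $M^{-L}$ of the label of the nearest example, except with probability $2e^{-M}$. The distance to that example tends to zero in probability, which gives (a). The limit and bound in (b) are those of the nearest neighbor rule [15; 16, Chapter 5]. ∎

## 5 Conclusions and Future Work

We proved that gradient descent from near-zero initialization can turn a deep normalized network into a map that returns one stored example in a single pass. In this setting, the suggestion of [1] that depth counts the iterations of a nonlinear eigenvector method is correct.

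The proof needs the normalization layers, a positive step size, and hidden weights that start much smaller than the output weights. It does not cover gradient flow or the exact architectures and optimizers of [1], and we have not optimized the exponents. A natural next case is strongly correlated data with every hidden layer near zero. There we expect the first iterations of $F_{\Sigma_l}$ to merge similar examples, so that the network stores cluster prototypes.

# Supplementary Material

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $a$. Matrix norms are operator norms unless marked $F$.

## A The Nonlinear Power Method

**Lemma A.** *Let $c\ne0$.*

*(i) $F(c)_j\asymp c_j^2/\|c\|$.*

*(ii) The inequalities of Theorem 3(a) hold.*

*(iii) If $\Sigma$ has unit diagonal and its off-diagonal absolute row sums are at most $\mu\le\frac12$, then $\|F_\Sigma(c)-F(c)\|_\infty\lesssim\mu\|c\|_\infty^2/\|c\|$.*

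*Proof.* (i) The function $s(c,z)$ depends on $z_j$ only through its sign, and $\operatorname{Cov}(\phi(z_j),\mathbf 1_{z_j>0})=(1+a)/(2\sqrt{2\pi})$. By independence,

$$
F(c)_j=\frac{1+a}{2\sqrt{2\pi}}\ \mathbb E\Big[\sqrt{S+c_j^2}-\sqrt{S+a^2c_j^2}\Big],\qquad S=\sum_{k\ne j}c_k^2\phi'(z_k)^2 .
$$

Both square roots lie in $[a\|c\|,\|c\|]$, which gives (i).

(ii) Assume $j\neq i$, scale so that $|c_i|=1$, and condition on $T=\sum_{k\ne i,j}c_k^2\phi'(z_k)^2$. Let $w_1\ge w_2\ge w_3\ge w_4$ be the square roots of

$$
T+1+\tau^2,\qquad T+1+a^2\tau^2,\qquad T+a^2+\tau^2,\qquad T+a^2+a^2\tau^2 .
$$

Up to a common factor, $F(c)_i$ is the expectation of $(w_1-w_3)+(w_2-w_4)$, and $F(c)_j$ is the expectation of $(w_1-w_2)+(w_3-w_4)$. Writing each difference as a difference of squares divided by a sum, the second integrand equals the first times $\tau^2\Theta$, where

$$
\Theta=\frac{(w_1+w_3)(w_2+w_4)}{(w_1+w_2)(w_3+w_4)} .
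$$

The numerator exceeds the denominator by $(w_1-w_4)(w_2-w_3)$, so $\Theta\ge1$. Since $w_4\ge aw_3$,

$$
\Theta\le\frac{w_2+w_4}{w_3+w_4}\le\frac{w_2/w_3+a}{1+a}.
$$

Comparing squares gives $w_2/w_3\le\min\{1/\tau,1/a\}$, and both upper bounds follow. Under iteration, the second bound drives every ratio below one to zero, and the first then gives doubly exponential convergence.

(iii) Approximate $\phi'(\cdot)^2$ by a smooth nondecreasing function $\xi$ with values in $[a^2,1]$. Approximate $\phi-\mathbb E\phi$ by a smooth 1-Lipschitz function $\tilde\phi$ with $|\tilde\phi(z)|\le1+|z|$. Put $\Psi(z)=\tilde\phi(z_j)(\sum_kc_k^2\xi(z_k))^{1/2}$.

By the Gaussian interpolation formula, the derivative of $\mathbb E\Psi$ along the segment of covariances from $I$ to $\Sigma$ is $\frac12\sum_{k\ne k'}\Sigma_{kk'}\mathbb E\,\partial_k\partial_{k'}\Psi$. For $k\ne k'$,

$$
|\partial_k\partial_{k'}\Psi|\lesssim\frac{c_k^2c_{k'}^2}{\|c\|^3}\xi'(z_k)\xi'(z_{k'})(1+|z_j|)+\mathbf 1_{k'=j}\frac{c_k^2}{\|c\|}\xi'(z_k)+\mathbf 1_{k=j}\frac{c_{k'}^2}{\|c\|}\xi'(z_{k'}).
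$$

All covariances on the segment have spectrum in $[\frac12,\frac32]$. So each marginal on at most three coordinates has density $\lesssim e^{-\|\cdot\|^2/3}$. Since $\int\xi'\le1$, the random factors above have expectation $\lesssim1$. Summing against $|\Sigma_{kk'}|$ gives the stated bound uniformly in the approximations, and we pass to the limit. ∎

## B Structure of the First Gradient

**Conventions.** In B–D we assume the hypotheses of Theorem 1, with $c_0\le\frac12$, so that $\mu\le\frac14$ and $n\le d$. We write $O^*(b)$ for a quantity of norm at most $M^{O(1)}b$, where the exponent is an absolute constant. Put

$$
r=M^{-K},\qquad\varepsilon=r^4,
$$

where $K$ is a sufficiently large absolute constant. The hidden exponents do not depend on $K$, on $C$ or on the layer. We then choose $C$ large in terms of $a$ and $K$. Consequently, constants depending on $a$ are at most $M$, terms $O^*(m^{-1/4})$ are at most $\varepsilon$, and $L$ exceeds any given constant.

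For a standard normal $z$ let

$$
\omega=\mathbb E\phi'(z)^2=\mathbb E\phi(z)^2,\qquad\nu^2=\operatorname{Var}\phi(z),\qquad\chi=\omega/\nu^2>1 .
$$

For standard normals $z,z'$ with correlation $\rho$, let $\kappa(\rho)$ be the correlation of $\phi(z)$ and $\phi(z')$. The Hermite expansion gives $\kappa(\rho)=\sum_{k\ge1}\kappa_k\rho^k$ with $\kappa_k\ge0$, $\sum_k\kappa_k=1$ and $0<\kappa_1<1$. Also

$$
\mathbb E\phi'(z)\phi'(z')=\Big(\frac{1+a}2\Big)^2+\Big(\frac{1-a}2\Big)^2\frac2\pi\arcsin\rho .
$$

Hence there is $q<1$ such that

$$
|\kappa(\rho)|\le q|\rho|\quad\text{and}\quad0<\mathbb E\phi'(z)\phi'(z')\le q\omega\qquad\text{for }|\rho|\le\tfrac12.\tag{2}
$$

We may assume $q^{L/4}\le\varepsilon$. The derivative $J$ of $\psi$, and a bound we use repeatedly, are

$$
J(u)=\frac{(\Pi-\psi(u)\psi(u)^T)\operatorname{diag}\phi'(u)}{\|\Pi\phi(u)\|},\qquad\|\psi(u)-\psi(u')\|\le\frac{2\|u-u'\|}{\|\Pi\phi(u)\|}.\tag{3}
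$$

**The first step.** Write $W_l(0)=\sigma G_l$ and $A(0)=\alpha G_{L+1}$. Let $H_l$ have as columns the *initial* representations $h_l^i$, so that $\Sigma_l=H_{l-1}^TH_{l-1}$. Let $z_l^i=G_lh_{l-1}^i$ and define

$$
\delta_{L+1}^i=y_i-f_0(x_i),\qquad\delta_l^i=\chi^{-1/2}J(z_l^i)^TG_{l+1}^T\delta_{l+1}^i .
$$

Let $\Delta_l$ have columns $\delta_l^i$, and put $R_l=\Delta_{l+1}^T\Delta_{l+1}$. Since $J(\sigma z)=J(z)/\sigma$, the chain rule gives

$$
W_l(1)=\sigma G_l+\frac{\eta\alpha}\sigma\chi^{(L+1-l)/2}\Delta_lH_{l-1}^T.\tag{4}
$$

**Gaussian conditioning.** Let $Q_{l-1}$ be a function of $H_{l-1}$ with $n$ orthonormal columns whose span contains the columns of $H_{l-1}$. We may generate the weights successively as

$$
G_l=V_lQ_{l-1}^T+\tilde G_l(I-Q_{l-1}Q_{l-1}^T),
$$

where all $V_l$ and $\tilde G_l$ are independent standard Gaussian matrices.

The forward pass on the training set depends only on the $V$'s. The matrix $\Delta_{l+1}$ depends only on the $V$'s and on $\tilde G_{l+2},\dots,\tilde G_{L+1}$. Therefore

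$$
\tilde G_{l+1}^T\Delta_{l+1}=Y_lS_l,\qquad S_l^TS_l=R_l,
$$

where $Y_l$ is an $m\times n$ standard Gaussian matrix independent of the $V$'s. (If $p<n$, pad $\Delta_{L+1}$ with zero rows and $\tilde G_{L+1}$ with independent rows.)

Fix a layer $l$. Denote a row of $(V_l,Y_l)$ by $(v,w)$, and for $n\times n$ matrices $P,S$ put

$$
z=P^Tv,\qquad g=S^Tw,\qquad u_c=\sum_kc_k\phi'(z_k)g_k .
$$

Write $\hat{\mathbb E}$ for the average over the $m$ rows. Write $\mathbb E$ for the expectation over standard Gaussian $(v,w)$ with $P,S$ held fixed.

We will take $P=Q_{l-1}^TH_{l-1}$ and $S=S_l$. Then the $z_i$ are the entries of $z_l^i$, and under $\mathbb E$ the vectors $z\sim N(0,\Sigma_l)$ and $g\sim N(0,R_l)$ are independent. Because $S_l$ depends on $V_l$, we need a bound that is uniform in $S$.

**Lemma B.1.** *With probability at least $1-e^{-M}$ the following hold in every layer. First, $\hat{\mathbb E}\Psi-\mathbb E\Psi=O^*(m^{-1/4})$ for every product $\Psi$ of at most four functions from the list*

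$$
v_j,\quad\phi(z_j),\quad\phi'(z_j),\quad g_j,\quad\phi'(g_j),\quad\mathbf 1_{|g_j|\le b},\quad\phi(u_c),
$$

*uniformly over $b\ge0$, $\|c\|\le1$, and $P,S$ with columns of norm at most $2$. Second, $\|G_l\|\le3\sqrt m$, and $V_{L+1}$, $Q_l^TY_l$ and $\mathbf 1^TY_l/\sqrt m$ are $O^*(1)$.*

*Proof.* We use two standard facts.

- A function class with $k$ real parameters, computed by $T$ arithmetic operations and comparisons, has pseudo-dimension $O(kT)$ [17, Theorem 8.4].
- For a class bounded by $B$ with pseudo-dimension $D$, all means of $m$ independent samples are within $O(B\sqrt{(D\log m+\log(1/\delta))/m})$ of their expectations, with probability $1-\delta$ [18, Chapter 11].

Truncate $\Psi$ to $\|(v,w)\|\le m^{1/20}$. Except with probability $e^{-2M}$, this affects no row in any layer, and it changes expectations by at most $1/m$. Each of the $O^*(1)$ choices of factors now gives a class with $B=O^*(m^{1/5})$ and $k,T=O(n^2)$. A union bound proves the first claim.

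The second claim is the usual norm bound for Gaussian matrices. It uses $d\le m$, $n,p\le M$, and the independence of $Y_l$ and $Q_l$. ∎

From now on we work on this event. Let $\mu_l$ be the largest off-diagonal absolute row sum of $\Sigma_l$. Let $\bar\Delta_l$ be the matrix whose rows are $(\phi'(z_k)g_k)_{k\le n}/\sqrt{\omega m}$.

**Lemma B.2.**

*(a) $\mu_l\le q^{l-1}\mu+\varepsilon$ for $1\le l\le L+1$.*

*(b) $|(R_l)_{ii}-1|\le\varepsilon$, and $|(R_l)_{ij}|\le q^{L-l}+\varepsilon$ for $i\neq j$, for $0\le l\le L$.*

*(c) $\|\Delta_l-\bar\Delta_l\|\le\varepsilon$ for $1\le l\le L$.*

*Proof.* The entry $(\Sigma_{l+1})_{ij}$ is the empirical correlation of $\phi(z_i)$ and $\phi(z_j)$, so it equals $\kappa((\Sigma_l)_{ij})+O^*(m^{-1/4})$. Induction with (2) gives (a). Similarly, $\|\Pi\phi(z_l^i)\|=\nu\sqrt m\,(1+O^*(m^{-1/4}))$.

We prove (b) and (c) by downward induction. Put $b_l=\max_i\|V_l^T\delta_l^i\|/\sqrt m$. Since $f_0(x_i)=O^*(\alpha)$, statement (b) holds for $l=L$, and $b_{L+1}=O^*(m^{-1/2})$.

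Suppose that the columns of $\Delta_{l+1}$ have norm at most $2$, and let $g^i$ be column $i$ of $Y_lS_l$. Then

$$
G_{l+1}^T\delta_{l+1}^i=g^i+Q_l\big(V_{l+1}^T\delta_{l+1}^i-Q_l^Tg^i\big).
$$

Apply the orthogonal projection $\Pi-h_l^i(h_l^i)^T$. The components of $g^i$ along $\mathbf 1$ and along the span of $Q_l$ are $O^*(1)$. With $D^i=\operatorname{diag}\phi'(z_l^i)$, we obtain

$$
\delta_l^i=\big(1+O^*(m^{-1/4})\big)\frac{D^i(g^i+e^i)}{\sqrt{\omega m}},\qquad\|e^i\|\le\sqrt m\,b_{l+1}+O^*(1),\tag{5}
$$

where the prefactor is a scalar.

We have $\mathbb E[v\,\phi'(z_i)g_i]=0$. By the symmetry $v\mapsto-v$, we also have $\mathbb E[\phi'(z_i)^2vv^T]=\omega I$. Lemma B.1 therefore gives

$$
V_l^TD^ig^i/m=O^*(m^{-1/4}),\qquad\|D^iV_l\|^2/m=\omega+O^*(m^{-1/4}).
$$

Substituting in (5) yields

$$
b_l\le\big(1+O^*(m^{-1/4})\big)b_{l+1}+O^*(m^{-1/4}).
$$

The exponents here are the same in every layer, and $L\le M$. So $b_l=O^*(m^{-1/4})$ uniformly in $l$. Now (5) gives $\Delta_l-\bar\Delta_l=O^*(m^{-1/4})$, which is (c). It follows that

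$$
(R_{l-1})_{ij}=(R_l)_{ij}\,\mathbb E[\phi'(z_i)\phi'(z_j)]/\omega+O^*(m^{-1/4}).
$$

The multiplier is $1$ for $i=j$, and by (2) it lies in $(0,q]$ otherwise. Summing the errors over at most $M$ layers gives (b) and closes the induction. ∎

In particular, $\|H_l\|\le2$ and $\|\Delta_l\|\le2\sqrt n$ in all layers, and $\|\Delta_l\|\le2$ for $l\le L/2$.

## C The Action of One Layer

Put $T_l(c)=H_l^T\psi(\Delta_lc)$. Coordinate $j$ of $H_l^T\psi(\bar\Delta_lc)$ is exactly the empirical correlation of $\phi(z_j)$ and $\phi(u_c)$.

**Lemma C.1 (early layers).** *If $l\le L/2$ and $\|c\|=1$, then $\|\Pi\phi(\Delta_lc)\|\asymp1$ and $T_l(c)=\vartheta F_{\Sigma_l}(c)+O^*(\varepsilon)$ for a scalar $\vartheta\asymp1$.*

*Proof.* Here $R_l=I+O^*(\varepsilon)$. Given $z$, the variable $u_c$ is therefore a centered Gaussian with variance $s^2+O^*(\varepsilon)$, where $s=s(c,z)\in[a,1]$. By homogeneity of $\phi$,

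$$
\mathbb E[\phi(u_c)\mid z]=\frac{1-a}{\sqrt{2\pi}}\,s+O^*(\varepsilon),\qquad\operatorname{Var}(\phi(u_c)\mid z)=\nu^2s^2+O^*(\varepsilon).
$$

Thus $\operatorname{Var}\phi(u_c)\asymp1$ and $\operatorname{Cov}(\phi(z_j),\phi(u_c))=\frac{1-a}{\sqrt{2\pi}}F_{\Sigma_l}(c)_j+O^*(\varepsilon)$. Lemma B.1 gives both claims for $\bar\Delta_l$. Lemma B.2(c) and (3) transfer them to $\Delta_l$. ∎

In the last layers the backpropagated errors may be strongly correlated, so we need a separate estimate near the vectors $e_i$. For independent standard normals $z,g$, let $\lambda$ be the correlation of $\phi(z)$ and $\phi'(z)\phi(g)$. It is positive, because the covariance equals $\operatorname{Cov}(\phi(z),\phi'(z))\,\mathbb E\phi(g)$.

**Lemma C.2 (late layers).** *Let $L/3\le l\le L$ and fix $i$.*

*(a) $T_l(e_i)=\lambda e_i+O^*(\varepsilon)$.*

*(b) If $\|u-\lambda\delta_l^i\|\le M^2r$, then $\|\Pi\phi(u)\|\asymp1$ and, for any choice of the values $\phi'(0)$,*

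$$
H_l^TJ(u)\Delta_l=N+O^*(r^{1/6}).
$$

*Here column $i$ of $N$ is zero, and all nonzero entries of $N$ lie on the diagonal or in row $i$ and have size $\lesssim q^{L-l}$.*

*Proof.* We have $\mu_l\le2\varepsilon$, and every expectation below involves at most three coordinates of $z$. Differentiating the Gaussian density in its covariance shows that replacing $\Sigma_l$ by $I$ costs $O^*(\varepsilon)$. So we may treat these coordinates as independent.

We have $\phi(u_{e_i})=\phi'(z_i)\phi(g_i)$. This variable has variance $\asymp1$. Its correlation with $\phi(z_j)$ is $\lambda$ for $j=i$ and zero otherwise. This proves (a), and with (3) it also proves $\|\Pi\phi(u)\|\asymp1$.

For the derivative, first consider $\bar u=\lambda\bar\Delta_le_i$. The entries of $D=\operatorname{diag}\phi'(\bar u)$ are the values $\phi'(g_i)$, and

$$
\|\Pi\phi(\bar u)\|\ H_l^TJ(\bar u)\bar\Delta_l=H_l^TD\bar\Delta_l-\big(H_l^T\psi(\bar u)\big)\big(\psi(\bar u)^TD\bar\Delta_l\big).
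$$

Column $i$ of this matrix vanishes, because $J(\bar u)\bar u=0$. Let $k\ne i$. Up to bounded factors and errors $O^*(\varepsilon)$, the $(j,k)$ entries of the two terms on the right are

$$
\operatorname{Cov}(\phi(z_j),\phi'(z_k))\,\mathbb E[\phi'(g_i)g_k]
\qquad\text{and}\qquad
\mathbf 1_{j=i}\,\mathbb E\big[(\phi(u_{e_i})-\mathbb E\phi(u_{e_i}))\phi'(g_i)\phi'(z_k)g_k\big].
$$

The first vanishes unless $j=k$. In both we may replace $g_k$ by $\mathbb E[g_k\mid g_i]=g_i(R_l)_{ik}/(R_l)_{ii}$. Both are therefore $\lesssim|(R_l)_{ik}|\le q^{L-l}+\varepsilon$, as required.

Now pass from $\bar u$ to $u=\bar u+O^*(r)$. The entries of $\phi'(u)$ and $\phi'(\bar u)$ can differ only in two kinds of rows:

- rows with $|g_i|\le r^{2/3}$;
- rows where $u$ and $\bar u$ differ by at least $\lambda ar^{2/3}/\sqrt{\omega m}$.

Each kind makes up a fraction $O^*(r^{2/3})$ of the rows, by Lemma B.1 and Chebyshev's inequality respectively. Since $\hat{\mathbb E}g_k^4\lesssim1$, the Cauchy–Schwarz inequality gives

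$$
\|(\operatorname{diag}\phi'(u)-D)\bar\Delta_l\|_F^2=O^*(r^{1/3}).
$$

The other factors of $J$ change by $O^*(r)$, and replacing $\bar\Delta_l$ by $\Delta_l$ costs $O^*(\varepsilon)$. ∎

## D Proof of Theorems 1 and 3(b)

Call hidden weights $\hat W_l=\Delta_lH_{l-1}^T+E_l$ *admissible* if $\|E_l\|\le\varepsilon$ for all $l$. They form a convex set. In this section $h_l(x)$ refers to an admissible network, while $H_l$ still refers to the initial one.

The derivative bounds below hold for every choice of the values $\phi'(0)$. One-sided derivatives along a segment are given by the chain rule with such choices, so these bounds integrate to Lipschitz bounds.

**Proposition D.** *For every admissible network, every $i$ and every unit $x\in\Omega_i$:*

*(a) $\|h_L(x)-h_L(x_i)\|\le M^{-2L}$.*

*(b) $H_L^Th_L(x)=\lambda e_i+O^*(r)$.*

*(c) The derivative of $h_L(x)$ in $x$ has norm at most $M^{-2L}$, and its derivative in each $\hat W_l$ is $O^*(1)$.*

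*Proof.* **Step 1: the early layers select $x_i$.** Put

$$
c_l=H_{l-1}^Th_{l-1}(x),\qquad\tau_l=\max_{j\ne i}|c_{l,j}|/|c_{l,i}|,\qquad l_*=\lceil L/3\rceil .
$$

The preactivation of layer $l$ is $u_l=\Delta_lc_l+E_lh_{l-1}(x)$. We show by induction that $\|c_l\|\gtrsim1/M$ and $\tau_l\le1-\gamma$ for $l\le l_*$. For $l=1$ this is the definition of $\Omega_i$.

Assume it for $l$, and let $\hat c=c_l/\|c_l\|$. Lemma C.1 and (3) give

$$
c_{l+1}=\vartheta F_{\Sigma_l}(\hat c)+O^*(\varepsilon).\tag{6}
$$

By Lemma A(i), $F(\hat c)_i\asymp\|\hat c\|_\infty^2\ge1/n$. By Lemma A(iii), each coordinate of $c_{l+1}$ therefore differs from that of $\vartheta F(\hat c)$ by $\lesssim(\mu_l+O^*(\varepsilon))\,\vartheta F(\hat c)_i$.

For small $c_0$, it follows that $c_{l+1,i}$ is positive and $\gtrsim1/n$. Lemma A(ii) then gives

$$
\tau_{l+1}\le\tau_l-\theta\tau_l(1-\tau_l)+\zeta_l,\qquad\zeta_l\le C_1q^{l-1}\mu+O^*(\varepsilon),
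$$

with $C_1$ depending only on $a$. Taking $c_0\le\theta/(8C_1)$ ensures that $\zeta_l\le\theta\gamma/4$. There are two cases.

- If $\tau_l\ge\frac12$, then $1-\tau_{l+1}\ge(1+\theta/4)(1-\tau_l)$.
- If $\tau_l\le\frac12$, then $\tau_{l+1}\le(1-\theta/2)\tau_l+\zeta_l\le\frac12$.

This closes the induction. It also shows that $\tau_l$ falls below $\frac12$ within $\lesssim\log M$ layers and then decays geometrically to $O^*(\varepsilon)$. Since $L\ge C\log M$, we get $\tau_{l_*}=O^*(\varepsilon)$.

Hence $u_{l_*}$ is a positive multiple of $\delta_{l_*}^i+O^*(\varepsilon)$. By Lemma C.2(a), $c_{l_*+1}=\lambda e_i+O^*(\varepsilon)$.

**Step 2: the later layers contract.** To include the errors $E_l$, factor $\hat W_l=\tilde\Delta_l\tilde H_{l-1}^T$, where

$$
\tilde\Delta_l=[\Delta_l,\ \sqrt\varepsilon I],\qquad\tilde H_{l-1}=[H_{l-1},\ E_l^T/\sqrt\varepsilon],\qquad E_{L+1}=0 .
$$

The added blocks have norm at most $\sqrt\varepsilon=r^2$. The vectors $\tilde c_l=\tilde H_{l-1}^Th_{l-1}(x)\in\mathbb R^{n+m}$ satisfy

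$$
\tilde c_{l+1}=\tilde T_l(\tilde c_l),\qquad\tilde T_l(\tilde c)=\tilde H_l^T\psi(\tilde\Delta_l\tilde c).
$$

Let $\|\cdot\|_*$ be the Euclidean norm after coordinate $i$ is multiplied by $n^{-1/2}$. In this norm, the matrix $N$ of Lemma C.2 has operator norm $\lesssim q^{L-l}$, because its column $i$ is zero.

Let $\mathcal B=\{\tilde c:\|\tilde c-\lambda e_i\|_*\le r\}$. For $\tilde c\in\mathcal B$ we have $\|\tilde\Delta_l\tilde c-\lambda\delta_l^i\|\le M^2r$. By Lemma C.2(b), for $l>l_*$ the derivative of $\tilde T_l$ on $\mathcal B$ has $*$-norm at most

$$
\Lambda_l=C_2q^{L-l}+M^{-10},
$$

with $C_2$ depending only on $a$. Any product of the $\Lambda_l$ over distinct layers is $\lesssim1$, since only boundedly many of them exceed one.

By Lemma C.2(a), $\tilde T_l(\lambda e_i)=\lambda e_i+O^*(r^2)$. By Step 1, $\tilde c_{l_*+1}=\lambda e_i+O^*(r^2)$. Summing these errors shows inductively that

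$$
\|\tilde c_l-\lambda e_i\|_*=O^*(r^2)\le r\qquad\text{for }l_*<l\le L+1 .
$$

The case $l=L+1$ gives (b).

For $l_*<l\le3L/4$ we have $\Lambda_l\le M^{-9}$, and there are at least $L/3$ such layers. Therefore

$$
\prod_{l_*<l<L}\Lambda_l\lesssim M^{-3L}.\tag{7}
$$

Both $x$ and $x_i$ lie in $\Omega_i$, so both trajectories stay in $\mathcal B$. The final map $\tilde c\mapsto\psi(\tilde\Delta_L\tilde c)$ is $O^*(1)$-Lipschitz on $\mathcal B$. Hence $h_L(x)-h_L(x_i)=O^*(M^{-3L})$, which gives (a).

**Step 3: derivatives.** For $l\le l_*$, Lemma C.1 and $\|c_l\|\gtrsim1/M$ give $\|J(u_l)\|\lesssim M$. So the derivative of $\tilde T_l$ at $\tilde c_l$ has norm at most $M^2$. With (7), the derivative of $h_L$ in $x$ is $O^*(M^{2l_*-3L})$, which is at most $M^{-2L}$.

The derivative of $h_l(x)$ in $\hat W_l$ is $O^*(1)$. The derivative of the remaining layers is $O^*(1)$ by Step 2 if $l\ge l_*$. If $l<l_*$, it is at most $1$, since it then contains all the factors in (7). This proves (c). ∎

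*Proof of Theorem 1.* Put $\beta_l=\sigma/(\eta\alpha\chi^{(L+1-l)/2})\le1/m$ and $\hat W_l(t)=\beta_lW_l(t)$. This rescaling does not change the network. By (4) and scale invariance,

$$
\hat W_l(1)=\Delta_lH_{l-1}^T+\beta_l\sigma G_l,\qquad\hat W_l(t+1)=\hat W_l(t)-\eta\beta_l^2\,\nabla_l\mathcal L\big(\hat W(t),A(t)\big).
$$

At time $1$ the errors $E_l$ thus have norm at most $\varepsilon/2$.

Let $\Phi_t$ have columns $h_L(x_i)$ at time $t$, and let $\mathcal E_t$ have columns $y_i-f_t(x_i)$. Since $A(1)=A(0)+\eta\Delta_{L+1}H_L^T$, we have $\|A(1)\|\le4$ and $\|\mathcal E_1\|_F\le5\sqrt n$.

For admissible weights, Proposition D(b) gives $H_L^T\Phi_t=\lambda I+O^*(r)$. As $\|H_L\|\le2$, the spectrum of $\Phi_t^T\Phi_t$ lies in $[2\lambda_0,n]$, where $\lambda_0=\lambda^2/32$. The update $A(t+1)=A(t)+\eta\mathcal E_t\Phi_t^T$ gives

$$
\mathcal E_{t+1}=\mathcal E_t(I-\eta\Phi_t^T\Phi_t)-A(t+1)(\Phi_{t+1}-\Phi_t).\tag{8}
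$$

We claim that for all $t\ge1$ the weights are admissible and

$$
\|\mathcal E_t\|_F\le5\sqrt n\,(1-\eta\lambda_0)^{t-1}.
$$

Suppose this holds up to time $t$. Then $\eta\sum_{1\le t'\le t}\|\mathcal E_{t'}\|_F=O^*(1)$, so $A$ is $O^*(1)$ up to time $t+1$. By Proposition D(c), step $t'$ moves each $\hat W_l$ by $\eta m^{-2}O^*(\|\mathcal E_{t'}\|_F)$. The total movement is $O^*(m^{-2})\le\varepsilon/2$, so the weights are admissible at time $t+1$.

By convexity of the admissible set and Proposition D(c) again,

$$
\|\Phi_{t+1}-\Phi_t\|_F=\eta m^{-2}O^*(\|\mathcal E_t\|_F).
$$

The last term of (8) is therefore at most $\eta\lambda_0\|\mathcal E_t\|_F$, and the first is at most $(1-2\eta\lambda_0)\|\mathcal E_t\|_F$. This proves the claim.

The steps are summable, so the weights converge to an admissible limit with zero loss. This is (a). Statement (b) follows from Proposition D(a), the bound $A(t)=O^*(1)$, and invariance under positive scaling of $x$.

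For (c), the ball of radius $\frac18$ about $x_i$ lies in $\Omega_i$, since $\mu\le\frac14$ and $\gamma\le\frac12$. By Proposition D(c), $f_\infty$ is $M^{-L}$-Lipschitz on this ball. It fixes $x_i$, and by (b) it maps $\Omega_i$ to within $M^{-L}$ of $x_i$. Iterating gives (c). ∎

Since the weights are admissible at all times $t\ge1$, equation (6) and Lemma B.2(a) prove Theorem 3(b).

## E Proof of Theorem 2

Keep $r$ and $\varepsilon$ as above. We choose $C_0$ first and then enlarge $C$. Let $\bar x=(x,1)/\|(x,1)\|$. Let $\Gamma$ be the map computed by the first $L_0$ layers, and let $\Gamma_0$ be its initial value. Call these layers *admissible* if each weight matrix is within $\varepsilon$ of its initial value.

**Step 1: the first layers.** We claim that the following holds with probability at least $1-e^{-M}$. For all admissible first layers, all unit $\bar x\in\mathbb R^{d+1}$ and all $j$,

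$$
\langle\Gamma(\bar x),\Gamma_0(\bar x_j)\rangle=\kappa^{\circ L_0}(\langle\bar x,\bar x_j\rangle)+O^*(\varepsilon),\tag{9}
$$

and the derivatives of $\Gamma$ in its input and in each weight matrix have norm at most $M$.

Take an $\varepsilon$-net of the sphere that contains the $\bar x_j$ and has at most $n+(3/\varepsilon)^{d+1}$ points. For two net points, given the earlier layers, the $m$ pairs of initial preactivations are independent Gaussian pairs. By Bernstein's inequality, the empirical first and second moments of their activations are within $m^{-1/4}$ of their expectations, except with probability $e^{-\Omega(\sqrt m)}$. Since $d\le M$, we can take a union bound over all pairs and layers. We also include the event that all initial matrices have norm at most $3\sqrt m$.

The function $\kappa$ is $\chi$-Lipschitz, so errors on the net grow by at most a constant factor per layer. By (3), the same is true of the deviations caused by leaving the net or perturbing the weights. The normalizing denominators therefore stay above $\nu\sqrt m/2$, and the derivative of each layer in its input or weights has norm $\lesssim1$. A constant raised to the power $L_0$ is at most $M$, because $M\ge(n/\gamma)^C$. The claim follows.

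**Step 2: the new examples are nearly orthogonal.** Put $\tilde x_j=\Gamma_0(\bar x_j)$. For unit $x$,

$$
\rho_j:=\langle\bar x,\bar x_j\rangle=1-\tfrac14\|x-x_j\|^2\in[0,1].
$$

On $[0,1)$, the inequality $\kappa(\rho)\le\kappa_1\rho+(1-\kappa_1)\rho^2$ implies

$$
\frac{\kappa(\rho)}{1-\kappa(\rho)}\le\frac1{2-\kappa_1}\cdot\frac\rho{1-\rho}.
$$

Distinct training examples have $\rho\le1-\gamma$. By (9), the coherence of the $\tilde x_j$ is at most $n(2-\kappa_1)^{-L_0}/\gamma+O^*(\varepsilon)$. This is at most $c_0\gamma/2$ when $C_0$ is large. Let $\tilde\Omega_i$ be the cells of the $\tilde x_j$ with margin $\gamma/2$.

If $x\in\mathcal V_i$, then $\rho_j\le\rho_i-\gamma$ for $j\ne i$. Hence $\rho_i\ge\gamma$ and $\rho_j\le(1-\gamma)\rho_i$. On $(0,1]$ the ratio $\kappa(\rho)/\rho$ is nondecreasing and at least $\kappa_1$. Therefore

$$
\kappa^{\circ L_0}(\rho_j)\le(1-\gamma)\,\kappa^{\circ L_0}(\rho_i),\qquad\kappa^{\circ L_0}(\rho_i)\ge\kappa_1^{L_0}\gamma\ge2/M .
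$$

By (9), every admissible $\Gamma$ maps all inputs within distance $\varepsilon$ of $\mathcal V_i$ into $\tilde\Omega_i$. Note that $x_i\in\mathcal V_i$.

**Step 3: training.** Condition on the first $L_0$ initial matrices, and apply B–D to the examples $\tilde x_j$. Their dimension is $m$, which Theorem 1 allows. All gradients in the first step are evaluated at initialization, so (4) is unchanged.

The initial gradient of the loss in $\tilde x_i$ is $-\alpha\chi^{L/2}G_1^T\delta_1^i$. It has norm at most $6/\sqrt m$ when $C\ge\sqrt\chi$. So the first step moves each of the first $L_0$ matrices by $O^*(m^{-1/2})\le\varepsilon/2$.

At later times, as long as all layers are admissible, Steps 1 and 2 and Proposition D(c) bound the derivative of the last hidden representation of $x_i$ in each of these matrices by $M^{1-2L}$. The induction in the proof of Theorem 1 therefore applies to all layers, with $m^{-2}+M^{1-2L}$ in place of $m^{-2}$. All layers remain admissible, and (a) follows.

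For $x\in\mathcal V_i$, both $\Gamma(\bar x)$ and $\Gamma(\bar x_i)$ lie in $\tilde\Omega_i$. By Proposition D(a), their last hidden representations differ by at most $2M^{-2L}$, which gives (b). Finally, Proposition D(c) and Step 1 show that $f_\infty$ is $M^{-L}$-Lipschitz on the ball of radius $\varepsilon$ about $x_i$. Since $M^{-L}\le\varepsilon$, statement (c) follows as before. ∎
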